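\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathbb{E}_{\rm x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sharp R\'enyi oracle inequalities for sparse regression with random design and unknown error variance: a threshold at order one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether oracle inequalities in the $\alpha$-R\'enyi divergence can have leading constant one in misspecified sparse regression with random design and Gaussian errors of unknown variance. The oracle is the best sparse fit equipped with the true variance. We prove that the answer changes at $\alpha=1/2$. For $\alpha>1/2$, no estimator satisfies such an inequality with a vanishing remainder, even for a standard Gaussian design in dimension $d\geq n^3$. If the oracle has small error $\cA$, the best possible guarantee is $\cA+\frac{2\alpha-1}{\alpha}\cA^2$ to second order. For $\alpha\leq1/2$, which includes the Hellinger distance, we construct an estimator that attains the constant one with the usual fast remainder and adapts to the sparsity. The same construction attains the optimal quadratic term for $\alpha>1/2$. These upper bounds allow any regression function and any design with a finite second moment. They require the oracle error and the remainder to be below a constant depending only on $\alpha$. With known variance, the constant one is attained at every order. We also show that the posterior-averaged loss cannot attain it with the fast remainder, whatever the prior.
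\end{abstract}

\tableofcontents

\section{Introduction}

Consider independent observations from the regression model
\begin{equation*}
Y_i=f_0(X_i)+\sigma_0\epsilon_i,\qquad i=1,\ldots,n,
\end{equation*}
where the predictors $X_i\in\R^d$ are random, the errors $\epsilon_i$ are standard normal, and $d$ may be much larger than $n$. Write $P_0$ for the law of one observation, and $P_{\theta,\sigma}$ for its law when the regression function is $x^\top\theta$ and the noise level is $\sigma$. We fit a sparse linear model $\theta\in\Theta$ that need not contain $f_0$.

Building on the theory of fractional posteriors \citep{bpy,ar}, Mai \citep[Theorems 3.3 and 4.2]{mai} states oracle inequalities for this problem with unknown $\sigma_0$. They take the form
\begin{equation}
\label{eq_mai}
\E\int D_\alpha(P_{\theta,\sigma},P_0)\,\Pi(\dd\theta,\dd\sigma)
\leq\frac{\alpha}{1-\alpha}\min_{\theta\in\Theta}\mathcal K(P_0,P_{\theta,\sigma_0})+C\eps_n ,
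\end{equation}
where $\Pi$ is a fractional or regular posterior, $D_\alpha$ is the R\'enyi divergence, $\mathcal K$ is the Kullback--Leibler divergence, and $\eps_n$ is of order $s\log(d)/n$ for sparsity $s$. Only a second moment of the design is assumed. As noted in \citep{ar,mai}, the two sides of \eqref{eq_mai} use different losses, and \citep{mai} leaves the existence of a sharp inequality as an open question. In the sharp version of \eqref{eq_mai}, the first term on the right is replaced by
\begin{equation}
\label{eq_oracle}
\cA(\Theta)=\inf_{\theta\in\Theta}D_\alpha(P_{\theta,\sigma_0},P_0).
\end{equation}

Leading constant one is familiar for the squared prediction loss, for example under restricted eigenvalue conditions \citep{blt} or boundedness conditions \citep{dt}. Hellinger-type losses behave differently. The $\rho$-estimators and $\rho$-posteriors of \citep{bbs,bb} have the Hellinger distance on both sides for an arbitrary truth, but their leading constants exceed one. The recent PAC-Bayesian version in \citep[Corollary 4]{ka} has constant $104$. For an arbitrary truth some loss is unavoidable. Choosing between two densities costs a factor of at least $2+\sqrt2$ in squared Hellinger distance \citep{mbs}; see \citep{bkm} for total variation. These lower bounds do not apply when the errors are Gaussian and only the regression function is misspecified. In that setting we know of no earlier result that attains or excludes the constant one for arbitrary designs.

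We determine how far \eqref{eq_mai} can be sharpened when the oracle error is small.
\begin{itemize}
\item The posterior-averaged loss can exceed $\cA(\Theta)$ by order $n^{-1/2}$ when $d\geq n^2$. This holds for every prior and even for known variance. One must therefore allow density estimators outside the model.
\item If $\sigma_0$ is known, such an estimator attains the constant one for every $\alpha\in(0,1)$.
\item If $\sigma_0$ is unknown and $\alpha\leq1/2$, the bound $\cA(\Theta)+C\eps_n$ is still attained with high probability, provided that $\cA(\Theta)+\eps_n$ is below a constant depending on $\alpha$.
\item If $\sigma_0$ is unknown, $\alpha>1/2$ and $d\geq n^3$, every estimator pays an additional $\frac{2\alpha-1}{\alpha}\cA(\Theta)^2$, to leading order. This coefficient is attained.
\end{itemize}

The threshold has a simple explanation. Under a high-dimensional random design, a dense part of the signal with small variance $w$ cannot be told apart from noise. An estimator is then forced to report the variance $\sigma_0^2+w$, while the oracle reports $\sigma_0^2$. The variance that minimizes $D_\alpha$ is $\sigma_0^2+(1-\alpha)w$. The estimator misses it by $\alpha w$ and the oracle by $(1-\alpha)w$. At $\alpha=1/2$ the two losses agree to second order, and a third-order term decides in favour of the estimator. The main work is to preserve this advantage for arbitrary misspecification while also selecting the model.

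Several ingredients are borrowed. Hiding a dense signal in the noise is the device behind the lower bounds of \citep{itv,vg}, and slow rates for estimators confined to the model go back at least to \citep{jrt}. Our criterion is the Gaussian correntropy \citep{feng}. The selection of two candidates follows the star and midpoint estimators of \citep{audibert,mendelson,krv}. The gain from hedging between them is analogous to the gain from abstention in \citep{bz}. Variance estimates with Gaussian weights are classical in robust statistics \citep{windham}.

Section \ref{sc_model} describes the model, the prior and the estimator. Section \ref{sc_lower} contains the lower bounds and Section \ref{sc_upper} the upper bounds. Section \ref{sc_conclusion} concludes, and the proofs are in Appendix \ref{sc_proofs}.

\section{Model and method}
\label{sc_model}

\subsection*{Notations}
Fix $\alpha\in(0,1)$ and put $\beta=\alpha(1-\alpha)$ and $t_0=1/\beta\geq4$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. The same applies to constants implicit in $O(\cdot)$. We write $\phi_w$ for the $N(0,w)$ density and $\Ex$ for expectation over a new predictor $X$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$.

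\subsection{Model}
The pairs $(X_i,Y_i)$ are i.i.d.\ with $Y=f_0(X)+\sigma_0\epsilon$, where $f_0$ is measurable, $\sigma_0>0$, and $\epsilon\sim N(0,1)$ is independent of $X$. We call the truth \emph{linear} if $f_0(x)=x^\top\theta_0$ for some $\theta_0\in\R^d$, possibly outside $\Theta$. This is the form of misspecification in \citep{mai}. Our lower bounds use only linear truths, and our upper bounds allow every $f_0$.

A conditional density $q(y\mid x)$ and the law of $X$ define a joint law $Q$. Let $p_{f,\sigma}(y\mid x)=\phi_{\sigma^2}(y-f(x))$, with joint law $P_{f,\sigma}$, and let $p_0=p_{f_0,\sigma_0}$. We identify $\theta$ with the function $x\mapsto x^\top\theta$. The affinity and the R\'enyi divergence are
\begin{equation*}
A(q)=\Ex\int q(y\mid X)^\alpha p_0(y\mid X)^{1-\alpha}\,\dd y,
\qquad
D_\alpha(Q,P_0)=-\frac{\log A(q)}{1-\alpha}.
\end{equation*}
For $\alpha=1/2$ we have $H^2(Q,P_0)=2(1-A(q))$. An \emph{estimator} $\widehat Q$ is any data-dependent, possibly randomized, conditional density $\hat q$. Besides \eqref{eq_oracle}, we consider the stronger oracle that also chooses the variance:
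\begin{equation*}
\cA^\dagger(\Theta)=\inf_{\theta\in\Theta,\ \sigma>0}D_\alpha(P_{\theta,\sigma},P_0).
\end{equation*}

\subsection{Prior specification}
The estimator uses a countable family $\cF$ of regression functions and positive weights with $\sum_{f\in\cF}\pi(f)\leq1$. For sparse regression we take the grid $\cF=\tau\mathbb Z^d$ and
\begin{equation}
\label{eq_prior}
\pi(\theta)=2^{-\|\theta\|_0-1}\binom{d}{\|\theta\|_0}^{-1}\prod_{j:\theta_j\neq0}\frac{\tau^2}{4\theta_j^2}.
\end{equation}
These weights sum to at most one because $\sum_{k\neq0}(4k^2)^{-1}<1$. For $n\geq3$ and $\delta\in(0,1)$, put
\begin{equation*}
m=\lfloor n/3\rfloor,\qquad
\eps(f)=\frac1m\log\frac{16}{\pi(f)\delta},\qquad
\eps_0=\frac1m\log\frac{16}{\delta}.
\end{equation*}

\subsection{The estimator}
\label{sc_estimator}
Take three disjoint blocks of $m$ observations, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Let $R_f=Y-f(X)$. The construction involves constants $K\geq1$, $K_0>0$ and $\lambda\in(0,1/2]$, which will depend only on $\alpha$.

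\emph{Step 1: a bandwidth.} Let
\begin{equation*}
\hat h=\inf\Big\{h>0:\ \mathbb P_1\big[(R_f^2/h-\beta)e^{-R_f^2/(2h)}\big]<-3\sqrt{\eps(f)}\ \text{ for some }f\in\cF\Big\}.
\end{equation*}

\emph{Step 2: two candidates.} Define
\begin{equation*}
b_f=e^{-R_f^2/(2\hat h)},\qquad
\omega_{fg}=\frac\beta2\Big(1-e^{-(f(X)-g(X))^2/(4\hat h)}\Big),\qquad
V_{fg}=\frac{b_f+b_g}{2}\,\omega_{fg},
\end{equation*}
and choose
\begin{equation*}
\hat f\in\arg\max_{f\in\cF}\{\mathbb P_2b_f-K\eps(f)\},\qquad
\hat g\in\arg\max_{g\in\cF}\{\mathbb P_2(b_g+V_{\hat fg})-K\eps(g)\}.
\end{equation*}
The maxima exist because the empirical terms are bounded and $\eps(\cdot)$ has finite sublevel sets.

\emph{Step 3: a variance.} For $k=0,1$, let
\begin{equation*}
S_k(h)=\frac12\,\mathbb P_3\Big[(R_{\hat f}^2/h)^ke^{-R_{\hat f}^2/(2h)}+(R_{\hat g}^2/h)^ke^{-R_{\hat g}^2/(2h)}\Big],
\qquad
\hat\varsigma(h)=\frac{hS_1(h)}{S_0(h)-S_1(h)},
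\end{equation*}
and set
\begin{equation*}
\hat\sigma^2=(1-\lambda)\,\hat\varsigma(\hat h)+\lambda\,\hat\varsigma(\hat h/2)-K_0\hat h\sqrt{\eps_0}.
\end{equation*}

The estimator is the conditional density
\begin{equation}
\label{eq_estimator}
\hat q(y\mid x)\propto\Big(p_{\hat f,\hat\sigma}(y\mid x)^\alpha+p_{\hat g,\hat\sigma}(y\mid x)^\alpha\Big)^{1/\alpha},
\end{equation}
normalized separately for each $x$. It is defined arbitrarily if $\hat h$ or $\hat\sigma^2$ is not a positive finite number. For $\alpha=1/2$ it is a mixture of three Gaussian densities. When $\sigma_0$ is known, we replace Steps 1 and 3 by $\hat h=(t_0-1)\sigma_0^2$ and $\hat\sigma=\sigma_0$.

\section{Lower bounds}
\label{sc_lower}

\subsection{Assumptions}

\begin{assume}
\label{as_moment}
$\E\|X\|_2^2\leq C_{\rm x}^2$ for a known $C_{\rm x}<\infty$.
\end{assume}

\begin{assume}
\label{as_sigma}
$\sigma_0\geq\underline\sigma$ for a known $\underline\sigma>0$.
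\end{assume}

Both assumptions are made in \citep{mai}, and the examples in this section satisfy them. In the upper bounds they serve only to choose the mesh $\tau$.

\subsection{Result for posterior distributions}

The first result covers regular and fractional posteriors under any prior. It also covers point estimates such as the posterior mean.

\begin{theorem}
\label{thm_posterior}
Let $n\geq2$, $d\geq n^2$ and $1/n\leq b\leq1/2$. There are a number $L\leq C\sqrt{\log n}$ and a design with $\|X\|_2^2\leq2$ for which the following holds. For every data-dependent probability distribution $\widehat\Pi$ on $\R^d\times(0,\infty)$, there is a linear truth with $\sigma_0=1$ such that
\begin{equation*}
\cA(\Theta)\leq\frac{2b}{1-\alpha},\qquad
\E\int D_\alpha(P_{\theta,\sigma},P_0)\,\widehat\Pi(\dd\theta,\dd\sigma)
\geq\cA(\Theta)+\frac1{16}\sqrt{\frac bn}-\frac Cn
\end{equation*}
for every $\Theta$ containing the two vectors $\pm Le_1$.
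\end{theorem}

Thus the left side of \eqref{eq_mai} cannot be bounded by $\cA(\Theta)+C\eps_n$, even for sparsity one and $d=n^2$.

\subsection{Result for arbitrary estimators}

The next theorem assumes only that the estimator is accurate on pure noise.

\begin{theorem}
\label{thm_lower}
Let $n\geq2$, $d\geq n^3$ and $X\sim N(0,I_d)$. Suppose that, when $f_0=0$ and $\sigma_0=1$, the estimator $\widehat Q$ satisfies $D_\alpha(\widehat Q,P_0)\leq r$ with probability at least $9/10$. Then for every $a\in(0,c]$ there is a linear truth with $\sigma_0^2\in[1/2,1]$ such that
\begin{equation}
\label{eq_lower_oracles}
\cA(\{0\})=a+O(1/n),\qquad
\cA^\dagger(\{0\})\leq a-\frac{(1-\alpha)^2}{\alpha}a^2+C\Big(a^3+\frac1n\Big),
\end{equation}
and, with probability at least $1/2$,
\begin{equation}
\label{eq_lower}
D_\alpha(\widehat Q,P_0)\geq a+\frac{2\alpha-1}{\alpha}a^2-C\Big(a^3+a\sqrt r+\frac1n\Big).
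\end{equation}
\end{theorem}

\begin{cor}
\label{cor_lower}
Let $d\geq n^3$, $X\sim N(0,I_d)$ and $0\in\Theta_n$. Fix $a_0>0$, $\gamma\geq0$ and a sequence $r_n\to0$. Suppose that, for every linear truth with $\sigma_0^2\in[1/2,1]$ and $\cA(\Theta_n)\leq a_0$,
\begin{equation*}
\mathbb P\Big[D_\alpha(\widehat Q_n,P_0)\leq\cA(\Theta_n)+\gamma\,\cA(\Theta_n)^2+r_n\Big]\geq\frac9{10}.
\end{equation*}
Then $\gamma\geq(2\alpha-1)/\alpha$. If the hypothesis holds with $\cA^\dagger$ in place of $\cA$, then $\gamma\geq\alpha$.
\end{cor}

\begin{rmk}
Taking $\gamma=0$ excludes a sharp inequality for $\alpha>1/2$, however slowly its remainder vanishes and however small $a_0$ is. Relative to $\cA^\dagger$, a sharp inequality is excluded at every order. The design here is known and has identity covariance, so conditions on the population Gram matrix cannot remove the obstruction.
\end{rmk}

\section{Matching upper bounds}
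\label{sc_upper}

Theorems \ref{thm_known} and \ref{thm_main} hold for every design distribution, every $f_0$, every $\sigma_0>0$ and every weighted family $(\cF,\pi)$.

\subsection{Result for known variance}

\begin{theorem}
\label{thm_known}
Suppose that $\sigma_0$ is known, and let $K$ be a sufficiently large constant depending only on $\alpha$. With probability at least $1-\delta$,
\begin{equation*}
1-A(\hat q)\leq\inf_{f\in\cF}\big\{1-A(p_{f,\sigma_0})+2K\eps(f)\big\}.
\end{equation*}
On the same event, $D_\alpha(\widehat Q,P_0)\leq D_\alpha(P_{f,\sigma_0},P_0)+C\eps(f)$ for every $f$ with $D_\alpha(P_{f,\sigma_0},P_0)\leq1$ and $\eps(f)\leq c$.
\end{theorem}

For $\alpha=1/2$, the first inequality is a sharp oracle inequality in squared Hellinger distance, with no restriction on the oracle error.

\subsection{Result for unknown variance}

Our main upper bound matches Corollary \ref{cor_lower} for the oracle $\cA$ at every order.

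\begin{theorem}
\label{thm_main}
There are constants $K,K_0,\lambda,c,C$, depending only on $\alpha$, such that the estimator \eqref{eq_estimator} satisfies the following with probability at least $1-\delta$. For every $f\in\cF$, put $a=D_\alpha(P_{f,\sigma_0},P_0)$. If $a+\eps(f)\leq c$, then
\begin{equation}
\label{eq_main}
D_\alpha(\widehat Q,P_0)\leq
\begin{cases}
a+C\eps(f), & 0<\alpha\leq1/2,\\[4pt]
a+\dfrac{2\alpha-1}{\alpha}\,a^2+Ca^3+C\eps(f), & 1/2<\alpha<1.
\end{cases}
\end{equation}
For $\alpha=1/2$, under the same conditions, $H^2(\widehat Q,P_0)\leq H^2(P_{f,\sigma_0},P_0)+C\eps(f)$.
\end{theorem}

\subsection{Result for sparse linear regression}

For $\theta\in\R^d$ and $s=\max(1,\|\theta\|_0)$, put
\begin{equation*}
\eps_n(\theta)=\frac1n\left[s\log\frac{ed}{s}+s\log\Big(2+\frac{C_{\rm x}\|\theta\|_1\sqrt n}{s\,\underline\sigma}\Big)+\log\frac2\delta\right].
\end{equation*}

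\begin{cor}
\label{cor_sparse}
Let Assumptions \ref{as_moment} and \ref{as_sigma} hold, and use the prior \eqref{eq_prior} with $\tau=\underline\sigma/(C_{\rm x}\sqrt n)$. With probability at least $1-\delta$, the following hold for all $\theta\in\R^d$.
\begin{enumerate}
\item[(i)] If $a=D_\alpha(P_{\theta,\sigma_0},P_0)$ satisfies $a+\eps_n(\theta)\leq c$, then \eqref{eq_main} holds with $\eps_n(\theta)$ in place of $\eps(f)$.
\item[(ii)] If $\sigma>0$ and $b=D_\alpha(P_{\theta,\sigma},P_0)$ satisfies $b+\eps_n(\theta)\leq c$, then
\begin{equation*}
D_\alpha(\widehat Q,P_0)\leq b+\frac{\max(\alpha,1-\alpha)^2}{\alpha}\,b^2+Cb^3+C\eps_n(\theta).
\end{equation*}
\end{enumerate}
\end{cor}

\begin{rmk}
Suppose that $s<n<d$, $\|\theta\|_1\leq C_1$ and $C_{\rm x}C_1\geq2$, and fix $\underline\sigma$ and $\delta$. Then $\eps_n(\theta)$ is at most a constant multiple of $s\log(C_{\rm x}C_1\sqrt{nd}/s)/n$, which is the remainder in \citep{mai}. The estimator uses neither $s$ nor $C_1$. In part (ii) the quadratic coefficient equals $\alpha$ for $\alpha\geq1/2$, and is then optimal by Corollary \ref{cor_lower}.
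\end{rmk}

\section{Conclusion}
\label{sc_conclusion}

For small oracle errors, the inequality \eqref{eq_mai} has a sharp counterpart with unknown variance, valid in all dimensions, exactly when $\alpha\leq1/2$. Above this order the optimal correction is $\frac{2\alpha-1}{\alpha}\cA^2$, and it disappears when the variance is known. In either case the fast remainder requires an estimator outside the model.

Three questions remain. We have not shown that Theorem \ref{thm_main} holds for large oracle errors. For the stronger oracle $\cA^\dagger$ and $\alpha<1/2$, our quadratic coefficients do not match. Finally, the estimator searches over all supports, and we make no claim about its computational efficiency.

\appendix
\section{Proofs}
\label{sc_proofs}

We use the inequalities of Hoeffding, Bernstein and Pinsker and the Gaussian Poincar\'e inequality; see \citep{blm}. We also use the bound $H^2\leq\max\{1,(1-\alpha)/\alpha\}D_\alpha$ from \citep{veh}. Completing the square gives
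\begin{equation}
\label{eq_affinity}
\int\phi_{\sigma^2}(y-\Delta)^\alpha\phi_{\sigma_0^2}(y)^{1-\alpha}\,\dd y
=\frac{\sigma^{1-\alpha}\sigma_0^\alpha}{\sqrt{\Sigma}}\,e^{-\beta\Delta^2/(2\Sigma)},
\qquad\Sigma=(1-\alpha)\sigma^2+\alpha\sigma_0^2.
\end{equation}
For $\sigma_0=1$ and $\sigma^2=1+v$, the right side equals $\chi(v)e^{-\Delta^2/(2t_v)}$, where
\begin{equation*}
t_v=t_0+\frac v\alpha,\qquad
\chi(v)=\frac{(1+v)^{(1-\alpha)/2}}{\sqrt{1+(1-\alpha)v}}\leq1.
\end{equation*}
The threshold comes from the function
\begin{equation*}
\Phi(v)=\frac12\log\frac{(1+v)^{1-\alpha}(1+\beta v)}{1+(1-\alpha^2)v}.
\end{equation*}
Its Taylor expansion at zero is
\begin{equation}
\label{eq_Phi}
\Phi(v)=\frac{\beta(1-2\alpha)}4v^2+O(|v|^3),
\qquad\text{and}\qquad
\Phi(v)=\frac{v^3}{64}+O(v^4)\quad\text{if }\alpha=\frac12.
\end{equation}

\subsection{Proofs for Section \ref{sc_lower}}

\begin{proof}[\bf Proof of Theorem \ref{thm_posterior}]
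Let $X=0$ with probability $1-b$. Otherwise let $X=e_1+e_J$, with $J$ uniform on $\{2,\ldots,d\}$. Put $\eta=1/(4\sqrt{nb})\leq1/4$. Draw a uniform sign $S$ and, given $S$, independent signs $B_2,\ldots,B_d$ with mean $S\eta$. Set $\theta_0=L(0,B_2,\ldots,B_d)$. Expectations below include this randomization.

For any normal distribution $N(z,\sigma^2)$, let $A_\pm$ be its affinities with $N(\pm L,1)$. By \eqref{eq_affinity}, both are at most $1/2$ once $\sigma$ exceeds a constant. For smaller $\sigma$, one of them is at most $e^{-cL^2}$. We can therefore choose $L=C\sqrt{\log n}$ so that $A_++A_-\leq1+1/n$ for all $z$ and $\sigma$.

The data depend on $S$ only through the signs at the observed labels, whose expected number is at most $nb$. The Kullback--Leibler divergence between the data laws under $S=1$ and $S=-1$ is thus at most $nb\,\eta\log\frac{1+\eta}{1-\eta}\leq3/16$. Their total variation distance equals $\E|\E(S\mid\text{data})|$, and Pinsker's inequality bounds it by $1/2$.

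At an unobserved label $j$ we have $\E(B_j\mid\text{data})=\eta\,\E(S\mid\text{data})$. The conditional expected affinity of any normal distribution at that label is consequently at most
$\frac12(1+1/n)(1+\eta|\E(S\mid\text{data})|)$.
At most $n$ labels are observed, and every affinity is at most one. Hence
\begin{equation*}
\E\int A(p_{\theta,\sigma})\,\dd\widehat\Pi\leq1-\frac b2+\frac{b\eta}4+\frac Cn.
\end{equation*}

The vector $SLe_1$, with variance one, has affinity at least
\begin{equation*}
\underline A=1-\frac b2+\frac{bS}{2(d-1)}\sum_{j=2}^dB_j\in[1-b,1].
\end{equation*}
This proves $\cA(\Theta)\leq-\log(\underline A)/(1-\alpha)\leq2b/(1-\alpha)$. The variable $\underline A$ has mean $1-b/2+b\eta/2$ and variance at most $1/(d-1)$, so $\E\log\underline A\geq\log\E\underline A-C/n$. Jensen's inequality now gives
\begin{equation*}
\E\left[(1-\alpha)\int D_\alpha(P_{\theta,\sigma},P_0)\,\dd\widehat\Pi+\log\underline A\right]
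\geq\frac{b\eta}4-\frac Cn=\frac1{16}\sqrt{\frac bn}-\frac Cn.
\end{equation*}
Some realization of the signs attains at least this average, which proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}]
Define $v>0$ by $(1+\beta v)^{-1/2}=e^{-(1-\alpha)a}$, so that $v=2a/\alpha+O(a^2)$. Put $w=v/(1+v)$, which is at most $1/2$ for small $a$. Take $\sigma_0^2=1-w$ and draw $\theta_0\sim N(0,wI_d/d)$. Write $A_\theta(q)$ for the affinity when the true parameter is $(\theta,\sigma_0)$.

\emph{The data resemble pure noise.} Given the design matrix $\mathbf X$, the responses are centred Gaussian with covariance $I_n+w(\mathbf X\mathbf X^\top/d-I_n)$. We have $x-\log(1+x)\leq x^2$ for $x\geq-1/2$. The Kullback--Leibler divergence of the data law from $P_{0,1}^{\otimes n}$ is therefore at most
\begin{equation*}
\frac{w^2}2\,\E\|\mathbf X\mathbf X^\top/d-I_n\|_F^2=\frac{w^2n(n+1)}{2d}\leq\frac18.
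\end{equation*}
By Pinsker's inequality, the event
\begin{equation}
\label{eq_nullevent}
D_\alpha(\widehat Q,P_{0,1})\leq r
\end{equation}
has probability at least $9/10-1/4$ under the randomized truth.

\emph{The direction of $\theta_0$ can be averaged out.} With $Z\sim N(0,w)$, define
\begin{equation*}
A^\circ(q)=\Ex\int q(y\mid X)^\alpha\,\E\big[\phi_{1-w}(y-Z)^{1-\alpha}\big]\,\dd y.
\end{equation*}
Differentiation and H\"older's inequality show that $z\mapsto\int q(y\mid x)^\alpha\phi_{1-w}(y-z)^{1-\alpha}\dd y$ is $C$-Lipschitz, uniformly in $q$ and $x$. Thus $\theta\mapsto A_\theta(q)$ is $C$-Lipschitz in the Euclidean norm.

Obtain $\theta'$ from $\theta_0$ by independently redrawing its projection onto the row space of $\mathbf X$. Then $\theta'\sim N(0,wI_d/d)$ is independent of the data, and $\E\|\theta'-\theta_0\|_2^2=2wn/d\leq n^{-2}$. For fixed $q$, the Poincar\'e inequality gives ${\rm Var}\,A_{\theta'}(q)\leq C/d$. Since $x^\top\theta'\sim N(0,w\|x\|_2^2/d)$, we also have
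\begin{equation*}
|\E A_{\theta'}(q)-A^\circ(q)|\leq C\,\Ex\big|\|X\|_2/\sqrt d-1\big|\leq C/\sqrt d.
\end{equation*}
Consequently $\E|A_{\theta_0}(\hat q)-A^\circ(\hat q)|\leq C/n$. Also $\E|\|\theta_0\|_2^2-w|\leq C/n$. By Markov's inequality, \eqref{eq_nullevent} and
\begin{equation}
\label{eq_averaged}
|A_{\theta_0}(\hat q)-A^\circ(\hat q)|\leq C/n,\qquad\big|\|\theta_0\|_2^2-w\big|\leq C/n
\end{equation}
hold together with probability greater than $1/2$. Fix a value of $\theta_0$ for which their conditional probability is at least $1/2$.

\emph{Evaluation of the loss.} For a centred Gaussian misfit of variance $w'$, averaging \eqref{eq_affinity} gives $\sigma^{1-\alpha}\sigma_0^\alpha(\Sigma+\beta w')^{-1/2}$. With $w'=w$ this yields
\begin{equation*}
A^\circ(\phi_{1-w})=e^{-(1-\alpha)a},\qquad
A^\circ(\phi_{1-\alpha w})=(1+(1-\alpha)v)^{-\alpha/2},\qquad
A^\circ(\phi_1)=e^{-(1-\alpha)a+\Phi(v)}.
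\end{equation*}
Taking $w'=\|\theta_0\|_2^2$ changes each value by $O(1/n)$. Expanding the first two values proves \eqref{eq_lower_oracles}.

The convolution in the definition of $A^\circ$ equals $A^\circ(\phi_{1-\alpha w})\,\phi_{1-\alpha w}(y)^{1-\alpha}$. Put $\ell=\hat q/\phi_1$ and $\psi=(\phi_{1-\alpha w}/\phi_1)^{1-\alpha}$, and let $\E_0$ integrate a new observation under $P_{0,1}$. Then
\begin{equation*}
A^\circ(\hat q)-A^\circ(\phi_1)=A^\circ(\phi_{1-\alpha w})\Big\{\E_0(\ell^\alpha-1)+\E_0(\ell^\alpha-1)(\psi-1)\Big\}.
\end{equation*}
The first expectation is nonpositive by Jensen's inequality. For the second, note that $\psi-1\leq Cw$ and $\E_0(\psi-1)^2\leq Cw^2$. On $\{\ell\leq4\}$ we have $|\ell^\alpha-1|\leq3|\sqrt\ell-1|$. On $\{\ell>4\}$ we have $0\leq\ell^\alpha-1\leq4(\sqrt\ell-1)^2$. The Cauchy--Schwarz inequality, $H^2\leq2$ and \eqref{eq_nullevent} give
\begin{equation*}
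A^\circ(\hat q)\leq A^\circ(\phi_1)+Cw\,H(\widehat Q,P_{0,1})\leq A^\circ(\phi_1)+Ca\sqrt r.
\end{equation*}
Combining this with \eqref{eq_averaged} and taking logarithms, we obtain
\begin{equation*}
D_\alpha(\widehat Q,P_0)\geq a-\frac{\Phi(v)}{1-\alpha}-C\Big(a\sqrt r+\frac1n\Big).
\end{equation*}
Now \eqref{eq_Phi} and $v=2a/\alpha+O(a^2)$ imply \eqref{eq_lower}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_lower}]
Both oracle errors vanish under pure noise, so Theorem \ref{thm_lower} applies with $r=r_n$. Fix a small $a<a_0$. For large $n$, the assumed upper bound and \eqref{eq_lower} hold together with positive probability. Since $\cA(\Theta_n)\leq\cA(\{0\})$, letting $n\to\infty$ gives $\frac{2\alpha-1}\alpha a^2\leq\gamma a^2+Ca^3$. Now let $a\to0$. For $\cA^\dagger$, the same argument and \eqref{eq_lower_oracles} give $\gamma\geq\{2\alpha-1+(1-\alpha)^2\}/\alpha=\alpha$.
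\end{proof}

\subsection{Proofs for Section \ref{sc_upper}}
\label{sc_proof_upper}

Dividing $Y$, $f_0$ and all candidates by $\sigma_0$ divides $\hat h$ and $\hat\sigma^2$ by $\sigma_0^2$. It changes neither the selected candidates nor the divergences. We therefore assume $\sigma_0=1$ from now on.

Put $\Delta_f=f(X)-f_0(X)$ and
\begin{equation*}
M_f(t)=\Ex e^{-\Delta_f^2/(2t)},\qquad N_f(t)=\Ex\Delta_f^2e^{-\Delta_f^2/(2t)}.
\end{equation*}
Then $A(p_{f,1})=M_f(t_0)$, the function $M_f$ is nondecreasing, and $N_f(t)\leq2t(1-M_f(t))$. Define also
\begin{equation*}
T=1+\hat h,\qquad U_f=e^{-\Delta_f^2/(2T)},\qquad G(f,g)=\Ex\Big[\frac{U_f+U_g}2\,\omega_{fg}\Big].
\end{equation*}
For the selected pair, write
\begin{equation*}
M=\frac{M_{\hat f}+M_{\hat g}}2,\qquad N=\frac{N_{\hat f}+N_{\hat g}}2,\qquad
G=G(\hat f,\hat g),\qquad\bar\eps=\eps(\hat f)+\eps(\hat g).
\end{equation*}
Finally, $\langle F(U)\rangle$ stands for $\frac12\Ex[F(U_{\hat f})+F(U_{\hat g})]$.

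\begin{proof}[\bf Proof of Theorem \ref{thm_known}]
Here $T=t_0$ and $\hat\sigma^2=1\leq\hat h/2$. By Lemmas \ref{lm_gain} and \ref{lm_selection}, for every $f\in\cF$,
\begin{equation*}
A(\hat q)\geq M(t_0)+G\geq M_f(t_0)-2K\eps(f).
\end{equation*}
This is the first claim. The second follows by taking logarithms, since then $M_f(t_0)\geq1/e$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
Work on the events of Lemmas \ref{lm_selection} and \ref{lm_bandwidth}. Require also that the four averages $S_k(\hat h)$ and $S_k(\hat h/2)$ lie within $\sqrt{\eps_0}$ of their conditional means given the first two blocks. By Hoeffding's inequality, this requirement fails with probability at most $8e^{-2m\eps_0}\leq\delta/2$. The resulting event has probability at least $1-\delta$ and does not depend on $f$.

Fix $f$ and put $\eta=a+K\eps(f)$. Until the last step, the constants $c,C$ do not depend on $\lambda$ or $K$. We choose $K_0$, then $\lambda$ and $K$, and finally require $\eta$ to be sufficiently small.

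\emph{1. Preliminary bounds.} For $t\geq t_0$ we have $1-M_f(t)\leq(1-\alpha)a$. Lemma \ref{lm_bandwidth} therefore gives $1/t_0-1/t\leq4a+14\sqrt{\eps(f)}$ for all finite $t\in[t_0,T]$. Hence $t_0\leq T\leq2t_0$.

Since $(\Delta_{\hat f}-\Delta_{\hat g})^2\leq2\Delta_{\hat f}^2+2\Delta_{\hat g}^2$ and $T/\hat h\leq4/3$,
\begin{equation*}
\omega_{\hat f\hat g}\leq\tfrac18\big(1-(U_{\hat f}U_{\hat g})^{T/\hat h}\big)\leq\tfrac16(2-U_{\hat f}-U_{\hat g}).
\end{equation*}
Thus $G\leq(1-M(T))/3$. Inserting this in Lemma \ref{lm_selection} gives
\begin{equation}
\label{eq_apriori}
1-M(T)\leq3\eta,\qquad G\leq\eta,\qquad\bar\eps\leq8\eta.
\end{equation}
Introduce
\begin{equation*}
\mu=\frac{N(T)}{M(T)},\qquad
\kappa=\big\langle U(1-U)\log(1/U)\big\rangle,\qquad
\rho=\mu+\sqrt{\bar\eps},\qquad
u=\frac T{t_0}-1.
\end{equation*}
Then $0\leq\kappa\leq\mu\leq C\eta$, so $\rho$ is small. Averaging Lemma \ref{lm_bandwidth} at $t=T$ over $\hat f$ and $\hat g$ gives $0\leq u\leq C\rho$.

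\emph{2. The error caused by the bandwidth.} Let $F(U)=U^{1+u}-(1+u)U$. Then
\begin{equation*}
M(t_0)-M_f(t_0)=(1+u)\big(M(T)-M_f(T)\big)+\langle F(U)\rangle-\Ex F(U_f).
\end{equation*}
In the variable $z=U^{3/5}$,
\begin{equation*}
\Big|\frac{\dd F}{\dd z}\Big|=\frac53(1+u)z^{2/3}(1-z^{5u/3})\leq Cu\,z^{2/3}\log\frac1z\leq Cu\sqrt z\,(1-z).
\end{equation*}
For $g\in\{\hat f,\hat g\}$, put $z_g=U_g^{3/5}$ and $W_g=|U_g^{3/5}-U_f^{3/5}|$. The mean value theorem and Young's inequality give, for any $\gamma>0$,
\begin{align*}
|F(U_g)-F(U_f)|&\leq CuW_g\big(\sqrt{z_g}\,(1-z_g)+\sqrt{W_g}\big)\\
&\leq\gamma W_g^2+C_\gamma\big(u^2z_g(1-z_g)^2+u^4\big).
\end{align*}
By \eqref{eq_lipschitz} and the triangle inequality, $\Ex W_g^2\leq C(G+G(\hat f,f))$. Separating the cases $U_g\geq\rho^2$ and $U_g<\rho^2$ gives
\begin{equation*}
z_g(1-z_g)^2\leq\rho^{-4/5}U_g(1-U_g)\log(1/U_g)+\rho^{6/5}.
\end{equation*}
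With a small constant $\gamma$, we conclude that
\begin{equation}
\label{eq_transfer}
M(t_0)-M_f(t_0)\geq(1+u)\big(M(T)-M_f(T)\big)-\frac{G+G(\hat f,f)}{16}-C\rho^{1/5}(\rho\kappa+\rho^3).
\end{equation}

\emph{3. The variance estimate.} Put $\xi(t)=tN(t)/(tM(t)-N(t))$ and $T'=1+\hat h/2$. With $y=\log(1/U)$, we have $M(t)=\langle U^{T/t}\rangle$ and $N(t)=2T\langle yU^{T/t}\rangle$. Since $T/T'-1\in[3/5,1]$,
\begin{equation*}
\tfrac35(1-U)\leq1-U^{T/T'-1}\leq1-U\leq y.
\end{equation*}
It follows that $0\leq M(T)-M(T')\leq C\mu$, and that $\kappa'=(N(T)-N(T'))/M(T)$ lies in $[\kappa,\mu]$. Therefore
\begin{equation}
\label{eq_xi}
\xi(T)=\mu+O(\mu^2),\qquad\xi(T')=\xi(T)-\kappa'+O(\mu^2).
\end{equation}

Let $h\in\{\hat h,\hat h/2\}$ and $t=1+h$. By Lemma \ref{lm_kernel}, the conditional means $\bar S_k$ of $S_k(h)$ satisfy
\begin{equation*}
\bar S_0=\sqrt{h/t}\,M(t),\qquad
\bar S_0-\bar S_1=\frac{h\bar S_0}{t+\xi(t)}\geq c,\qquad
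\frac{h\bar S_1}{\bar S_0-\bar S_1}=1+\xi(t).
\end{equation*}
Hence $|\hat\varsigma(h)-1-\xi(t)|\leq C\sqrt{\eps_0}$. Choose $K_0$ at least as large as this constant. Writing $\hat\sigma^2=1+v$, we obtain from \eqref{eq_xi}
\begin{equation}
\label{eq_v}
v=\xi(T)-\lambda\kappa'-\zeta+O(\lambda\mu^2),\qquad0\leq\zeta\leq C\sqrt{\eps_0}\leq C\sqrt{\bar\eps}.
\end{equation}
In particular, $|v|\leq C\rho$.

Every $t$ between $t_0$ and $t_v$ satisfies $|t-T|\leq C\rho$, and so $|U^{T/t}-U|\leq C\rho\,yU^{1-C\rho}$. If $U\geq\rho^4$, then $U^{-C\rho}\leq2$ and $y\leq(1+y)(1-U)\leq C\log(1/\rho)(1-U)$. If $U<\rho^4$, then $(y+y^2)U^{1-C\rho}\leq C\sqrt U\leq C\rho^2$. Thus
\begin{equation*}
|M(t)-M(T)|\leq C\rho^2,\qquad|N(t)-N(T)|\leq C\big(\rho\log(1/\rho)\,\kappa+\rho^3\big).
\end{equation*}
Because $N(T)\leq\rho$ and $\xi=(N/M)/(1-N/(tM))$, the second bound also holds for $|\xi(t)-\xi(T)|$. Once $\rho$ is small in terms of $\lambda$, \eqref{eq_v} gives
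\begin{equation}
\label{eq_margin}
\frac\lambda2\kappa-C\lambda\rho^2\leq\xi(t)-v\leq C\rho
\qquad\text{for all $t$ between $t_0$ and $t_v$.}
\end{equation}

\emph{4. A lower bound on the affinity.} We have $\hat\sigma^2\leq3/2\leq\hat h/2$. Lemma \ref{lm_gain} and \eqref{eq_affinity} yield
\begin{equation*}
A(\hat q)\geq\chi(v)M(t_v)+\Ex\Big[\omega_{\hat f\hat g}\,\chi(v)\frac{U_{\hat f}^{T/t_v}+U_{\hat g}^{T/t_v}}2\Big].
\end{equation*}
For $U\geq\rho^4$, we have $\chi(v)U^{T/t_v}\geq Ue^{-C\rho\log(1/\rho)}\geq\frac78(1+u)U$. For $U<\rho^4$, we have $\frac78(1+u)U\leq\rho^4$. The last expectation is therefore at least $\frac78(1+u)G-\rho^4$.

Set $J=\log\{\chi(v)M(t_v)/M(t_0)\}$. Using $e^J\geq1+J$, then \eqref{eq_transfer} and Lemma \ref{lm_selection}, we find
\begin{equation}
\label{eq_master}
A(\hat q)\geq M_f(t_0)-4K\eps(f)+\frac G{16}+\frac K4\bar\eps+M(t_0)J-C\rho^{1/5}(\rho\kappa+\rho^3).
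\end{equation}
Here $1\geq M(t_0)\geq M(T)^{1+u}\geq1/2$. By Lemma \ref{lm_variance},
\begin{equation}
\label{eq_J}
J=\Phi(v)+\frac12\int_{t_0}^{t_v}\frac{\xi(t)-v}{(t+v)(t+\xi(t))}\,\dd t.
\end{equation}

\emph{5. Conclusion.} By \eqref{eq_v}, there is a constant $C_2\geq1$ such that $\mu>C_2\sqrt{\bar\eps}$ implies $\zeta\leq\mu/8$.

Suppose first that $\mu\leq C_2\sqrt{\bar\eps}$, so that $\rho^2\leq C\bar\eps$. By \eqref{eq_Phi}, \eqref{eq_margin} and \eqref{eq_J}, we have $|J|\leq C\rho^2$. The last two terms in \eqref{eq_master} are thus at least $-C\bar\eps$. Taking $K$ large gives
\begin{equation}
\label{eq_sharp}
A(\hat q)\geq M_f(t_0)-4K\eps(f).
\end{equation}

Suppose now that $\mu>C_2\sqrt{\bar\eps}$. Then $\mu\leq\rho\leq2\mu$, and \eqref{eq_v} gives $\mu/4\leq v\leq\mu+C\mu^2$. Hence \eqref{eq_margin} and \eqref{eq_J} imply
\begin{equation}
\label{eq_Jlower}
J\geq\Phi(v)+c\lambda\rho\kappa-C\lambda\rho^3.
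\end{equation}
If $\alpha\leq1/2$, then $\Phi(v)\geq c\rho^3$ by \eqref{eq_Phi}. For a sufficiently small $\lambda$, we get $J\geq c\lambda(\rho\kappa+\rho^3)$. This absorbs the last term of \eqref{eq_master} when $\rho$ is small, so \eqref{eq_sharp} holds again.

If $\alpha>1/2$, take $\lambda=1/2$. Then \eqref{eq_Phi}, \eqref{eq_master} and \eqref{eq_Jlower} give
\begin{equation*}
A(\hat q)\geq M_f(t_0)-4K\eps(f)+\frac G{16}-\frac{\beta(2\alpha-1)}4\mu^2-C\mu^3.
\end{equation*}
Lemma \ref{lm_selection} shows that $1-M(T)\leq(1-\alpha)a+G+2K\eps(f)$. Also $\mu\leq2T(1-M(T))/M(T)$ and $u\leq C\mu\leq C\eta$. Together with \eqref{eq_apriori}, these bounds yield
\begin{equation*}
\mu\leq(1+C\eta)\frac{2a}\alpha+C\big(G+K\eps(f)\big),
\qquad
\mu^2\leq\frac{4a^2}{\alpha^2}+C\eta\big(a^2+G+K\eps(f)\big).
\end{equation*}
The term involving $\eta G$ is absorbed by $G/16$, and $\eta a^2+\mu^3\leq C(a^3+K\eps(f))$. Therefore
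\begin{equation}
\label{eq_quadratic}
A(\hat q)\geq M_f(t_0)-(1-\alpha)\frac{2\alpha-1}\alpha a^2-C\big(a^3+K\eps(f)\big).
\end{equation}

Finally, $M_f(t_0)=e^{-(1-\alpha)a}$. Taking logarithms in \eqref{eq_sharp} and \eqref{eq_quadratic} proves \eqref{eq_main}. The Hellinger inequality is \eqref{eq_sharp} at $\alpha=1/2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_sparse}]
(i) Round each nonzero coordinate of $\theta$ to a neighbouring point of $\tau\mathbb Z$, independently and without bias. The resulting vector $\theta'$ satisfies
\begin{equation*}
\E\,\Ex\big(X^\top(\theta'-\theta)\big)^2\leq C_{\rm x}^2\tau^2/4\leq1/(4n).
\end{equation*}
The second derivative of $\Delta\mapsto e^{-\beta\Delta^2/2}$ is at least $-\beta$, and the linear term has mean zero. Some realization therefore has $A(p_{\theta',1})\geq A(p_{\theta,1})-1/n$, so that $D_\alpha(P_{\theta',1},P_0)\leq a+C/n$. By concavity of the logarithm,
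\begin{equation*}
\log\frac1{\pi(\theta')}\leq(s+1)\log2+s\log\frac{ed}s+2s\log\Big(2+\frac{2\|\theta\|_1}{s\tau}\Big).
\end{equation*}
Thus $\eps(\theta')\leq C\eps_n(\theta)$. Apply Theorem \ref{thm_main} to $\theta'$.

(ii) By part (i), it suffices to prove $a\leq b+(1-\alpha)^2b^2/\alpha+Cb^3$. Write $\sigma^2=1+v$. If $v\leq0$, then $\chi(v)M_\theta(t_v)\leq M_\theta(t_0)$, and so $a\leq b$.

For $v>0$, the function $k(v)=-\log\chi(v)/(1-\alpha)$ is increasing and equals $\alpha v^2/4+O(v^3)$. Since $k(v)\leq b$, the number $v$ is small. Jensen's inequality gives $M_\theta(t_0)\geq M_\theta(t_v)^{t_v/t_0}$, and hence
\begin{equation*}
a\leq\big(1+(1-\alpha)v\big)\big(b-k(v)\big)\leq b+(1-\alpha)vb-k(v).
\end{equation*}
If $v\geq8b/\alpha$, this is at most $b$, because $k(v)\geq\alpha v^2/8$. Otherwise $v^3=O(b^3)$, and maximizing $(1-\alpha)vb-\alpha v^2/4$ over $v$ gives the claim.
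\end{proof}

\subsection{Useful Lemmas}

We keep the normalization $\sigma_0=1$ and the notation of Subsection \ref{sc_proof_upper}.

\begin{lemma}
\label{lm_kernel}
For $h>0$ and $t=1+h$,
\begin{align*}
\E\big[e^{-R_f^2/(2h)}\mid X\big]&=\sqrt{h/t}\;e^{-\Delta_f^2/(2t)},\\
\E\big[(R_f^2/h)e^{-R_f^2/(2h)}\mid X\big]&=\sqrt{h/t}\,\Big(\frac1t+\frac{h\Delta_f^2}{t^2}\Big)e^{-\Delta_f^2/(2t)}.
\end{align*}
\end{lemma}

\begin{proof}
Given $X$, the residual is $N(-\Delta_f,1)$. Multiplying its density by $e^{-r^2/(2h)}$ gives $\sqrt{h/t}\,e^{-\Delta_f^2/(2t)}$ times the $N(-h\Delta_f/t,\,h/t)$ density.
\end{proof}

\begin{lemma}
\label{lm_variance}
If $N(t)<tM(t)$ for all $t$ between $t_0$ and $t_v$, then \eqref{eq_J} holds.
\end{lemma}

\begin{proof}
We have
\begin{equation*}
(\log M)'(t)=\frac{N(t)}{2t^2M(t)}=\frac12\Big(\frac1t-\frac1{t+\xi(t)}\Big).
\end{equation*}
The identities $t_v/t_0=1+(1-\alpha)v$ and $\beta(t_v+v)=1+(1-\alpha^2)v$ give
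\begin{equation*}
\log\chi(v)+\frac12\int_{t_0}^{t_v}\Big(\frac1t-\frac1{t+v}\Big)\dd t=\Phi(v).
\end{equation*}
Subtract this from $J=\log\chi(v)+\int_{t_0}^{t_v}(\log M)'(t)\,\dd t$.
\end{proof}

\begin{lemma}
\label{lm_gain}
If $0<\hat\sigma^2\leq\hat h/2$, then pointwise
\begin{equation*}
\hat q^{\,\alpha}\geq(1+\omega_{\hat f\hat g})\,\frac{p_{\hat f,\hat\sigma}^\alpha+p_{\hat g,\hat\sigma}^\alpha}2.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $x$ and let $\mathsf m_r=\{(p_{\hat f,\hat\sigma}^r+p_{\hat g,\hat\sigma}^r)/2\}^{1/r}$. Then $\hat q=\mathsf m_\alpha/\int\mathsf m_\alpha$, $\int\mathsf m_1=1$, and
\begin{equation*}
I=\int\mathsf m_{1/2}=\frac12\Big(1+e^{-(\hat f(x)-\hat g(x))^2/(8\hat\sigma^2)}\Big).
\end{equation*}
For $\alpha\leq1/2$ we have $\mathsf m_\alpha\leq\mathsf m_{1/2}$, so $(\int\mathsf m_\alpha)^\alpha\leq I^\alpha$. For $\alpha>1/2$, H\"older's inequality gives $\mathsf m_\alpha\leq\mathsf m_{1/2}^{(1-\alpha)/\alpha}\mathsf m_1^{(2\alpha-1)/\alpha}$, and a second application gives $(\int\mathsf m_\alpha)^\alpha\leq I^{1-\alpha}$. In both cases
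\begin{equation*}
\Big(\int\mathsf m_\alpha\Big)^{-\alpha}\geq I^{-\beta}\geq1+\beta(1-I)\geq1+\omega_{\hat f\hat g}.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}
\label{lm_selection}
Condition on the first block and suppose that $3\leq\hat h<\infty$. For all $f,g\in\cF$,
\begin{equation}
\label{eq_lipschitz}
\Ex\big(U_f^{3/5}-U_g^{3/5}\big)^2\leq C\,G(f,g).
\end{equation}
If $K$ exceeds a constant depending only on $\alpha$, then with probability at least $1-\delta/4$, for all $f\in\cF$,
\begin{equation*}
M(T)-M_f(T)+\frac34G\geq\frac14G(\hat f,f)+\frac K4\bar\eps-2K\eps(f).
\end{equation*}
\end{lemma}

\begin{proof}
Let $t\geq\hat h$, $U=e^{-r^2/(2t)}$ and $U'=e^{-r'^2/(2t)}$. The function $r\mapsto e^{-r^2/(20t)}$ takes values in $[0,1]$ and is $t^{-1/2}$-Lipschitz. Hence
\begin{align*}
(U^{3/5}-U'^{3/5})^2&\leq36\max(U,U')\,(U^{1/10}-U'^{1/10})^2\\
&\leq36\,(U+U')\min\{1,(r-r')^2/\hat h\}.
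\end{align*}
Since $\omega_{fg}\geq c\min\{1,(f-g)^2/\hat h\}$, the choice $t=T$ proves \eqref{eq_lipschitz}. The choice $t=\hat h$, with $|U-U'|\leq\frac53|U^{3/5}-U'^{3/5}|$, gives $(b_f-b_g)^2\leq CV_{fg}$. Also $V_{fg}^2\leq V_{fg}$.

Apply Bernstein's inequality to $b_f-b_g$ and to $V_{fg}$, each with failure probability $2e^{-m(\eps(f)+\eps(g))}$. A union bound shows that, with probability at least $1-\delta/4$, all pairs satisfy
\begin{equation}
\label{eq_bernstein}
|(\mathbb P_2-P_0)(b_f-b_g)|+|(\mathbb P_2-P_0)V_{fg}|\leq\tfrac18P_0V_{fg}+C\big(\eps(f)+\eps(g)\big).
\end{equation}
Compare each of the two maximizers in Step 2 with $f$, and average the two inequalities:
\begin{equation*}
\mathbb P_2\Big[(b_{\hat f}-b_f)+\frac{b_{\hat g}-b_{\hat f}}2+\frac{V_{\hat f\hat g}}2\Big]
\geq\frac12\mathbb P_2V_{\hat ff}+\frac K2\bar\eps-K\eps(f).
\end{equation*}
Using \eqref{eq_bernstein} for $(\hat f,f)$ and $(\hat f,\hat g)$, we obtain
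\begin{equation*}
P_0\Big[\frac{b_{\hat f}+b_{\hat g}}2-b_f+\frac34V_{\hat f\hat g}\Big]
\geq\frac14P_0V_{\hat ff}+\Big(\frac K2-C\Big)\bar\eps-(K+C)\eps(f).
\end{equation*}
By Lemma \ref{lm_kernel}, $P_0b_f=(\hat h/T)^{1/2}M_f(T)$ and $P_0V_{fg}=(\hat h/T)^{1/2}G(f,g)$. Divide by $(\hat h/T)^{1/2}\in[\sqrt3/2,1]$ and take $K\geq4C$.
\end{proof}

\begin{lemma}
\label{lm_bandwidth}
With probability at least $1-\delta/4$, we have $T\geq t_0$ and, for every $f\in\cF$ and every finite $t\in[t_0,T]$,
\begin{equation*}
\Big(\frac1{t_0}-\frac1t\Big)M_f(t)\leq\frac{N_f(t)}t+7\sqrt{\eps(f)}.
\end{equation*}
\end{lemma}

\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} states that the empirical distribution function of $m$ i.i.d.\ variables is uniformly within $x$ of the true one, except with probability at most $2e^{-2mx^2}$. Apply it to each $R_f^2$ with $x=\sqrt{\eps(f)}$. The failure probabilities sum to at most $\delta/4$.

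The function $z\mapsto(z-\beta)e^{-z/2}$ has total variation less than $3$ on $[0,\infty)$. Integration by parts shows that, for all $f$ and $h$, the statistic in Step 1 is within $3\sqrt{\eps(f)}$ of its mean. By Lemma \ref{lm_kernel}, this mean is
\begin{equation*}
\sqrt{h/t}\,\Big[\Big(\frac1t-\frac1{t_0}\Big)M_f(t)+\frac{hN_f(t)}{t^2}\Big],\qquad t=1+h.
\end{equation*}
It is nonnegative for $t\leq t_0$, so $T\geq t_0$. For $t_0\leq t<T$, the definition of $\hat h$ implies that it is at least $-6\sqrt{\eps(f)}$. The claim follows from $3/4\leq h/t\leq1$. The case $t=T$ follows by continuity, and is trivial if $T=t_0$.
\end{proof}

\end{document}
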